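\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A Short Regret Analysis for Linear Bandits\\ with Hidden Low Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The actions of a $d$-dimensional linear bandit often lie near an unknown subspace of small dimension $m$. Lale, Azizzadenesheli, Anandkumar and Hassibi proposed PSLB, which re-estimates this subspace by PCA in every round. They stated the regret bound $\min\{\Ot(\Upsilon\sqrt T),\Ot(d\sqrt T)\}$, where $\Upsilon$ measures how hard the subspace is to recover. We give a short analysis of PSLB with its original confidence radii. The main step is to measure progress in the true subspace, where the design matrix grows by rank-one updates. Apart from the warm-up, the regret is $\Ot((m+m^{1/4}\sqrt\Upsilon)\sqrt T)$. This proves the original theorem for each fixed instance and sharpens its dependence on $\Upsilon$. Read uniformly over instances, the original statement is false in two respects: the first bound omits a term $m\sqrt T$, and the second requires a change to the optimistic rule. We give counterexamples and prove the corrected statement.
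\end{abstract}

\section{Introduction}

In a stochastic linear bandit, an agent repeatedly picks a vector from a decision set and receives a noisy linear reward. The optimistic algorithm OFUL of \citet{abbasi} has regret $\Ot(d\sqrt T)$ in dimension $d$. Its analysis is short because the design matrix receives one rank-one update per round, so that the confidence widths can be summed by a determinant identity. This is the \emph{elliptical potential} argument.

When the actions lie near a hidden subspace, the unplayed actions reveal that subspace at no cost. The algorithm PSLB of \citet{lale} runs PCA on all actions seen so far and projects its entire history onto the result. The projection changes every round, so the rank-one structure is lost. The original analysis compensates with a lower bound on the eigenvalues of the projected design. That step treats the played actions as independent samples, which they are not. \citet{dasarathy} point this out and avoid the problem with a different algorithm, which freezes the subspace and restarts the regression in epochs.

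\paragraph{Contributions:} We show that neither eigenvalue growth nor epochs are needed. In round $t$ the projection error is of order $t^{-1/2}$, and the design norm stretches a vector by a factor of order at most $t^{1/2}$. A confidence bound in the moving subspace therefore transfers to the \emph{true} subspace at a cost that is only logarithmic in $t$. The true subspace is fixed, and the usual potential argument applies there.

Two short estimates complete the proof. One application of the matrix Bernstein inequality controls the PCA error, and one Gaussian integral controls the reward noise. Each concerns a single fixed round, because the projected confidence set only has to be valid in most rounds. No result of \citet{lale} is used. Section~\ref{sec:analysis} states how our theorem relates to theirs, including the two points at which their statement has to be corrected.

\section{Preliminaries}

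We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $M^\dagger$ for the pseudoinverse.

\paragraph{Model:} Let $V\in\mathbb R^{d\times m}$ have orthonormal columns, and let $P=VV^\top$. In round $t$ the agent sees a set $D_t$ of $K$ actions $\hat x=x+\psi$. The vectors $x$ and $\psi$ are centered and $\E[x\psi^\top]=0$. The vector $x$ lies in $\spn(V)$, and its covariance $\Sigma_x$ has $m$ nonzero eigenvalues, the largest being $\lambda_+$ and the smallest $\lambda_-$. The covariance of $\psi$ is $\sigma^2I_d$. Each action is a fresh draw, independent of the other actions and of the past. (The original proofs use this independence too, in the matrix inequalities and when integrating out the noise.)

The agent plays $X_t\in D_t$ and observes $r_t=X_t^\top\theta_*+\eta_t$, where $\theta_*\in\spn(V)$. Bounds $\|\hat x\|\le L$ and $\|\theta_*\|\le S$ are known. Let $F_{t-1}$ be the history up to and including $D_t$ and $X_t$.

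\begin{assumption}[Bounded Action and Perturbation Vectors]\label{as:bounded}
Almost surely, $\|x\|^2\le d_x\lambda_+$ and $\|\psi\|^2\le d_\psi\sigma^2$.
\end{assumption}

\begin{assumption}[Subgaussian Noise]\label{as:noise}
$\E[e^{a\eta_t}\mid F_{t-1}]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$.
\end{assumption}

If $X_t^*$ maximizes $x^\top\theta_*$ over $D_t$, the regret is $R_T=\sum_{t\le T}(X_t^*-X_t)^\top\theta_*$. Fix $\delta\in(0,1/6)$ and a regularization parameter $\lambda>0$. With $\mu=\lambda_-+\sigma^2$, the structural quantities of \citet{lale} are
\begin{gather*}
g_x=\frac{\lambda_+}{\lambda_-},\qquad g_\psi=\frac{\sigma^2}{\lambda_-},\qquad
\Gamma=2g_\psi+4\sqrt{g_xg_\psi},\qquad \alpha=\max(d_x,d_\psi),\\
\phi=2\Gamma\sqrt{\frac\alpha K\log\frac{2d}\delta},\qquad
\Upsilon=\frac{\alpha\Gamma^2\sqrt m}{K\mu},\qquad
\gamma=\frac{L^2/\lambda}{\log(1+L^2/\lambda)}\ge1.
\end{gather*}
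We also abbreviate
\[
N_t=1+\frac{tL^2}{m\lambda},\qquad \ell_t=\log N_t,\qquad
\rho_t=\sqrt{2\log(1/\delta)+m\ell_t},\qquad \eps_t=\phi\sqrt{\ell_t/t}.
\]
The notation $\Ot$ hides powers of logarithms of $T$, $d$ and $1/\delta$, and constants that depend only on $R,S,L,\lambda$.

\section{Overview of PSLB}

We recall the four components of the algorithm. All radii are the original ones.

\subsection{Warm-Up}

The warm-up has length $t_w=\frac{4\alpha}K\big(\Gamma\sqrt{\log(2d/\delta)}+\sqrt{2g_x\log(m/\delta)}\big)^2$. Our analysis of PSLB allows arbitrary actions during it, and it is convenient to set aside slightly more rounds. Let
\[
t_0=\frac{4\alpha}K(\Gamma+4\sqrt{g_x})^2\log\frac{2d}\delta,\qquad\text{so that}\qquad t_w\le t_0\le8t_w\log\frac{2d}\delta.
\]
Call round $t$ \emph{early} if $\ell_t<2$ or $t<t_0\ell_t$. Every warm-up round is early. Among the first $T$ rounds, at most $7m\lambda/L^2+t_0\ell_T=\Ot(m+t_w)$ are early.

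\subsection{Subspace Estimation}

The columns of $\hat V_t$ are the top $m$ orthonormal eigenvectors of $\bar\Sigma_t=\frac1{tK}\sum\hat x\hat x^\top$, where the sum runs over all actions in $D_1,\dots,D_t$. Put $\hat P_t=\hat V_t\hat V_t^\top$. The set $\cC_{p,t}$ consists of the rank-$m$ orthogonal projections $P'$ with $\|P'-\hat P_t\|\le\phi/\sqrt t$.

\subsection{Confidence Set Construction}

Let $H_t=\sum_{s<t}X_sX_s^\top$, $Z_t=H_t+\lambda I_d$ and $A_t=\hat P_tZ_t\hat P_t$. The projected and ambient ridge estimates are $\theta_t=A_t^\dagger\hat P_t\sum_{s<t}r_sX_s$ and $\hat\theta_t=Z_t^{-1}\sum_{s<t}r_sX_s$. Their confidence sets are
\begin{align*}
\cC_{m,t}&=\{\theta:\|\theta-\theta_t\|_{A_t}\le\beta_t\},&
\beta_t&=R\rho_t+LS\phi\sqrt{\gamma m\ell_t}+S\sqrt\lambda,\\
\cC_{d,t}&=\{\theta:\|\theta-\hat\theta_t\|_{Z_t}\le\Omega_t\},&
\Omega_t&=R\sqrt{2\log(1/\delta)+d\ell_t}+S\sqrt\lambda.
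\end{align*}
Let $\cC_t=\{\theta\in\cC_{m,t}\cap\cC_{d,t}:\|\theta\|\le S\}$. The original pseudocode omits the constraint $\|\theta\|\le S$, although the original regret decomposition relies on it. The end of Appendix~\ref{app:regret} treats the algorithm without it.

\subsection{Optimistic Action}

PSLB chooses $(\tilde P_t,X_t,\tilde\theta_t)$ to maximize $(P'x)^\top\theta$ over $(P',x,\theta)\in\cC_{p,t}\times D_t\times\cC_t$. If $\cC_t$ is empty, any action may be played.

The purpose of $\cC_{d,t}$ is to preserve the guarantee of OFUL when the subspace is hard to find. However, the maximization over $P'$ can lift the value of an action above its OFUL value. We therefore also consider \emph{capped PSLB}, which maximizes
\begin{equation}\label{eq:cap}
\min\{(P'x)^\top\theta+LS\eps_t,\ x^\top\theta\}
\end{equation}
over the same set. In early rounds it follows OFUL, maximizing $x^\top\theta$ over $D_t\times\cC_{d,t}$.

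\section{Theoretical Analysis of PSLB}\label{sec:analysis}

We state the regret bound first and then its two ingredients. Complete proofs are in Appendices~\ref{app:pca}--\ref{app:regret}.

\begin{theorem}[Regret Upper Bound of PSLB]\label{thm:regret}
Let Assumptions \ref{as:bounded} and \ref{as:noise} hold, and let $\hat x^\top\theta_*\in[-1,1]$ for all actions. Each of the following holds with probability at least $1-2\delta$, simultaneously for all $T\ge1$.
\begin{enumerate}
\item[(a)] PSLB satisfies $R_T\le\Ot\big(t_w+m(1+\phi)\sqrt T\big)$.
\item[(b)] Capped PSLB satisfies $R_T\le\min\big\{\Ot\big(t_w+m(1+\phi)\sqrt T\big),\ \Ot\big(d\sqrt T\big)\big\}$.
\end{enumerate}
In these bounds, $m\phi\le\Ot(m^{1/4}\sqrt\Upsilon)$. In particular, $m(1+\phi)\le\Ot(m+\Upsilon)$.
\end{theorem}

Theorem 1 of \citet{lale} asserts $R_T\le\min\{\Ot(\Upsilon\sqrt T),\Ot(d\sqrt T)\}$ for PSLB, with probability $1-6\delta$. For a fixed instance with $\sigma>0$ and $T\to\infty$, both entries are constant multiples of $\sqrt T$ up to logarithms, and part (a) proves the assertion. The dependence on the instance is of more interest, and we compare it entry by entry.

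\paragraph{The first entry.} The original proof ends with an explicit inequality. It contains the term $2LSt_w$ and a term of order at least $\beta_T\sqrt{mT}$, which is $m(1+\phi)\sqrt T$ up to logarithms. (Its quantity $t_{r,\delta}$ is at least $8L/\mu\ge8m/L$.) The expression $\Upsilon\sqrt T$ arises by dropping the warm-up and keeping only the highest power of $\phi$. Part (a) thus recovers that explicit inequality up to the factors hidden in $\Ot$. When $\Upsilon\ge m$ it gives $\Ot(\Upsilon\sqrt T)$ plus the same warm-up, and it improves on this when $\Upsilon\gg m$. When $\Upsilon\ll m$, no algorithm can remove the term $m\sqrt T$ in general, by Proposition~\ref{prop:counter}(a).

\paragraph{The second entry.} If $\Upsilon\le d$, then part (a) already gives $\Ot(t_w+d\sqrt T)$. For general instances this bound is false for the uncapped rule, by Proposition~\ref{prop:counter}(b). Some change to the algorithm is therefore necessary, and part (b) shows that the cap suffices.

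\subsection{Projection Error Analysis}

\begin{lemma}[Projection Error in One Round]\label{lem:pca}
If round $t$ is not early, then $\|\hat P_t-P\|\le\eps_t$ with probability at least $1-\delta/N_t$.
\end{lemma}

The proof whitens the actions before applying a concentration inequality. This handles signal, perturbation and cross terms at once. The eigenvector equation then gives the error bound, with the original constant $\Gamma$.

\subsection{Projected Confidence Sets}

Call a round \emph{good} if it is not early, $\|\hat P_t-P\|\le\eps_t$, and $\theta_*\in\cC_{m,t}$. Call it \emph{bad} if it is neither early nor good.

\begin{theorem}[Coverage in One Round]\label{thm:conf}
For any rule that chooses actions from the observed history,
\[
\Pr[\text{round $t$ is bad}]\le\frac{2\delta\,(2+\rho_t)(2+\ell_t)}{\sqrt{N_t}}.
\]
\end{theorem}

The matrix $\hat V_t$ depends only on the decision sets, so it may be treated as known in advance. The usual Gaussian mixture argument would then give failure probability $\delta$ per round. Placing extra weight near the origin in one coordinate of the mixture gains the factor $N_t^{-1/2}$. As a result, only $\Ot(m\sqrt T)$ rounds are bad, and each can be charged the maximal regret.

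\subsection{Regret Analysis}

In a good round, the error $\Delta_t=\tilde\theta_t-\theta_*$ satisfies $\|\hat P_t\Delta_t\|_{Z_t}\le2\beta_t$. By the triangle inequality, replacing $\hat P_t$ with $P$ adds only $\Ot(\phi)$. The regret of the round is then controlled by the width of $V^\top X_t$ with respect to $V^\top Z_tV$, an ordinary $m$-dimensional design matrix. The agent cannot compute this matrix, but only the analysis needs it.

The next statement, proved in Appendix~\ref{app:counter}, justifies the two corrections. It is not used in the proof of Theorem~\ref{thm:regret}.

\begin{proposition}[Necessity of the Corrections]\label{prop:counter}
Let $L=S=\lambda=1$. There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every algorithm, every $m$ and every $T\ge m^2$, there are instances with $R=1$ and arbitrarily small $\Upsilon$ and $t_w$ on which $\Pr[R_T\ge cm\sqrt T]\ge c$.
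\item[(b)] Fix $\delta$. For arbitrarily large $T$, there are instances with $R=0$, $d=2$ and $t_w=O(\sqrt T)$ on which uncapped PSLB has $\Pr[R_T\ge cT^{2/3}]\ge1-2\delta-o(1)$.
\end{enumerate}
\end{proposition}

\section{Related Work}

The model, the algorithm and the target bound are due to \citet{lale}. Their analysis combines the $\sin\Theta$ theorem of \citet{davis} with three matrix concentration bounds, following \citet{vaswani}. It then bounds the projection bias through leverage scores and uses a fourth concentration bound for the played actions. It also passes from fixed times to all times by evaluating fixed-time bounds at a stopping time, which is not justified. Our count of bad rounds replaces that step.

The closest later work is \citet{dasarathy}, on exactly low-rank actions with missing coordinates. They observe that a moving projection breaks both the martingale and the rank-one structure, and that eigenvalue growth for played actions does not follow from the law of offered actions. Their regret bound, like ours, consists of a burn-in, a term $m\sqrt T$ and a subspace estimation term. It concerns their epoch algorithm and does not cover PSLB. \citet{jun} handle an inexact subspace, estimated once, by regularizing its complement heavily. We know of no other analysis of PSLB itself.

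The individual tools are known. The potential argument appears in \citet{dani} and \citet{abbasi}, and we use it with the constant $\gamma$ as in \citet{lale}. The method of mixtures for self-normalized sums is developed by \citet{delapena} and \citet{abbasi}, and mixtures with extra mass near the origin go back to \citet{robbins}. Perturbation bounds in whitened coordinates belong to relative perturbation theory; see \citet{jirak}. Bounding the bias by one Cauchy--Schwarz inequality is standard for misspecified regression \citep{zanette} and is also done by \citet{dasarathy}.

\section{Conclusion}

PSLB can be analyzed like OFUL in dimension $m$ once its confidence bound is moved to the true subspace. The argument keeps the original radii and the per-round PCA update, and it improves the dependence on $\Upsilon$. We have not determined whether the term $m\phi\sqrt T$ is tight.

\appendix

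\section{Projection Error Analysis, Proof of Lemma \ref{lem:pca}}\label{app:pca}

We use the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}. If $M_j$ are independent, centered, symmetric $d\times d$ matrices with $\|M_j\|\le b$ and $\|\sum_j\E M_j^2\|\le v$, then
\[
\Pr\Big[\Big\|\sum_jM_j\Big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
\]

\begin{proof}[Proof of Lemma \ref{lem:pca}]
Put $n=tK$, $z=\ell_t\log(2d/\delta)$, $b=\alpha(1+\sqrt{\lambda_+/\mu})^2$ and $\kappa=2\sqrt{bz/n}$. Using $\sqrt\mu\le\sqrt{\lambda_-}+\sigma$, $g_x\ge1$ and $t\ge t_0\ell_t$, we get
\begin{equation}\label{eq:kappa}
\frac{\kappa\mu}{\lambda_-}\le(\Gamma+4\sqrt{g_x})\sqrt{\frac{\alpha z}n}\le\frac12,
\qquad
\frac{\kappa\sigma\sqrt\mu}{\lambda_-}\le\Gamma\sqrt{\frac{\alpha z}n}=\frac{\eps_t}2.
\end{equation}
In particular, $\kappa\le1/2$.

Let $\Sigma=\Sigma_x+\sigma^2I$. A whitened action $y=(\Sigma^\dagger)^{1/2}\hat x$ satisfies $\E yy^\top\preceq I$ and $\|y\|\le\sqrt{d_x\lambda_+/\mu}+\sqrt{d_\psi}\le\sqrt b$. Let $E$ be the average of the $n$ matrices $yy^\top-\E yy^\top$, so that
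\[
\bar\Sigma_t-\Sigma=\Sigma^{1/2}E\,\Sigma^{1/2}.
\]
Bernstein's inequality with $v=nb$ gives $\|E\|\le\kappa$, except with probability $2de^{-z}$. Both factors of $z$ are at least $2$, so $z\ge\ell_t+\log(2d/\delta)$, and this probability is at most $\delta/N_t$.

Suppose $\|E\|\le\kappa$. Then $\bar\Sigma_t\succeq(1-\kappa)\Sigma$. Hence $\bar\Sigma_t\hat V_t=\hat V_t\Lambda$, where $\Lambda$ is diagonal with entries at least $(1-\kappa)\mu\ge\sigma^2+\lambda_-/2$. Let $W=\hat V_t(\Lambda-\sigma^2I)^{-1}$. Since $\Sigma$ acts as $\sigma^2I$ on $\spn(V)^\perp$,
\[
(I-P)\hat V_t=(I-P)(\bar\Sigma_t-\Sigma)W=\sigma(I-P)E\,\Sigma^{1/2}W.
\]
The function $u/(u-\sigma^2)^2$ decreases for $u>\sigma^2$, so
\[
W^\top\Sigma W\preceq\frac{W^\top\bar\Sigma_tW}{1-\kappa}=\frac{\Lambda(\Lambda-\sigma^2I)^{-2}}{1-\kappa}\preceq\frac{4\mu}{\lambda_-^2}I.
\]
The two projections have equal rank, so $\|\hat P_t-P\|=\|(I-P)\hat V_t\|\le2\kappa\sigma\sqrt\mu/\lambda_-$. This is at most $\eps_t$ by \eqref{eq:kappa}.
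\end{proof}

\section{Confidence Set Analysis, Proof of Theorem \ref{thm:conf}}\label{app:conf}

\begin{proof}
Fix a round $t$ that is not early, and define
\[
u_s=\frac{\hat V_t^\top X_s}{\sqrt\lambda},\qquad B=I_m+\sum_{s<t}u_su_s^\top,\qquad
\zeta=\frac1R\sum_{s<t}\eta_su_s,\qquad Y=\|\zeta\|_{B^{-1}}.
\]
If $R=0$, the noise vanishes and we take $\zeta=0$.

\emph{Reduction to the noise.} The vector $v=\theta_t-\hat P_t\theta_*$ lies in $\spn(\hat V_t)$, and $\|v\|_{Z_t}=\|\theta_t-\theta_*\|_{A_t}$. The normal equations, Cauchy--Schwarz and $\|H_t\|\le tL^2$ give
\begin{align*}
\|v\|_{Z_t}^2&=v^\top\sum_{s<t}\eta_sX_s+v^\top H_t(P-\hat P_t)\theta_*-\lambda v^\top\theta_*\\
&\le\|v\|_{Z_t}\big(RY+LS\sqrt t\,\|\hat P_t-P\|+S\sqrt\lambda\big).
\end{align*}
Since $\gamma m\ge1$, the round is good whenever $\|\hat P_t-P\|\le\eps_t$ and $Y\le\rho_t$. By Lemma~\ref{lem:pca}, it suffices to show
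\begin{equation}\label{eq:noise}
\Pr[Y>\rho_t]\le\sqrt e\,\delta\,(2+\rho_t)(2+\ell_t)/\sqrt{N_t}.
\end{equation}

\emph{The noise.} Adjoin $D_{s+1},\dots,D_t$ to $F_{s-1}$. This makes $u_s$ measurable. It does not change the conditional law of $\eta_s$, because these sets are independent of $(F_{s-1},\eta_s)$. Iterating Assumption~\ref{as:noise} therefore gives, for each $w\in\mathbb R^m$,
\[
\E M(w)\le1,\qquad\text{where}\quad M(w)=\exp\Big(w^\top\zeta-\tfrac12\sum_{s<t}(w^\top u_s)^2\Big).
\]
Let $g$ be the standard Gaussian density on $\mathbb R^m$, and let $h(w)=1/(N_t^{-1/2}+|w_1|)$. Under $g$, the density of $|w_1|$ is below $1$. Splitting at $|w_1|=1$, we obtain
\begin{equation}\label{eq:upper}
\E\int Mhg\le\int hg\le1+\log(1+\sqrt{N_t})\le2+\ell_t.
\end{equation}

Let $\nu$ be the smallest eigenvalue of $B$. Since $\tr B\le mN_t$, we have $\nu\le N_t$. AM--GM on the other $m-1$ eigenvalues gives $\det(B)/\nu\le eN_t^{m-1}$. Completing the square shows that $Mg$ equals $e^{Y^2/2}\det(B)^{-1/2}$ times the density of $\mathcal N(B^{-1}\zeta,B^{-1})$. Under this law, the mean of $|w_1|$ is at most $(Y+1)/\sqrt\nu$, so the mean of $1/h$ is at most $(Y+2)/\sqrt\nu$. By Jensen's inequality,
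\begin{equation}\label{eq:lower}
\int Mhg\ge\frac{e^{Y^2/2}}{2+Y}\sqrt{\frac\nu{\det B}}\ge\frac{e^{Y^2/2}}{2+Y}\big(eN_t^{m-1}\big)^{-1/2}.
\end{equation}
The function $e^{y^2/2}/(2+y)$ increases for $y\ge1$. Also $\rho_t\ge1$ and $e^{\rho_t^2/2}=N_t^{m/2}/\delta$. Markov's inequality with \eqref{eq:upper} and \eqref{eq:lower} now gives \eqref{eq:noise}.
\end{proof}

\section{Regret Analysis, Proof of Theorem \ref{thm:regret}}\label{app:regret}

We use two standard facts about OFUL. The first is its confidence bound \citep[Theorem 2 and Lemma 10]{abbasi}. Under Assumption~\ref{as:noise}, with $\|X_t\|\le L$ and $\|\theta_*\|\le S$,
\begin{equation}\label{eq:oful}
\Pr[\theta_*\in\cC_{d,t}\text{ for all }t]\ge1-\delta.
\end{equation}
The second is the potential bound. Let $k\ge m$, let $a_t\in\mathbb R^k$ have norm at most $L$, and let $G_t=\lambda I_k+\sum_{s<t}a_sa_s^\top$. Then
\begin{equation}\label{eq:potential}
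\sum_{t\le T}\|a_t\|_{G_t^{-1}}\le\sqrt{\gamma kT\ell_T}.
\end{equation}
Indeed, $y\le\gamma\log(1+y)$ on $[0,L^2/\lambda]$, and $\det G_{t+1}=(1+\|a_t\|_{G_t^{-1}}^2)\det G_t$. The squared widths thus sum to at most $\gamma\log\det(G_{T+1}/\lambda)\le\gamma k\ell_T$, and Cauchy--Schwarz gives \eqref{eq:potential}.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
\emph{Early and bad rounds.} Let $b_T$ count the bad rounds up to $T$. By Theorem~\ref{thm:conf}, $\E b_T\le\delta f(T)$, where
\[
f(T)=4(2+\rho_T)(2+\ell_T)\sqrt{m\lambda T}/L=\Ot(m\sqrt T).
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $b_{2^j}\le j(j+1)f(2^j)$ for all $j\ge1$. Work on this event and that of \eqref{eq:oful}. Then $b_T=\Ot(m\sqrt T)$ for all $T$. Each round has regret at most $2$, so the early and bad rounds together cost $\Ot(t_w+m\sqrt T)$.

\emph{Good rounds.} In a good round, the triple $(\hat P_t,X_t^*,\theta_*)$ is feasible, and $(\hat P_tX_t^*)^\top\theta_*+LS\eps_t\ge X_t^{*\top}\theta_*$. By optimism,
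\begin{equation}\label{eq:optimism}
X_t^{*\top}\theta_*\le(\tilde P_tX_t)^\top\tilde\theta_t+LS\eps_t.
\end{equation}
Put $\Delta_t=\tilde\theta_t-\theta_*$ and $G_t=V^\top Z_tV$. We have $\|\tilde P_t-P\|\le\phi/\sqrt t+\eps_t\le2\eps_t$ and $\|\tilde\theta_t\|\le S$. Hence
\begin{equation}\label{eq:instant}
(X_t^*-X_t)^\top\theta_*\le X_t^\top P\Delta_t+3LS\eps_t
\le\|V^\top X_t\|_{G_t^{-1}}\|P\Delta_t\|_{Z_t}+3LS\eps_t.
\end{equation}
Both $\tilde\theta_t$ and $\theta_*$ lie in $\cC_{m,t}$, and $\|Z_t\|\le t(\lambda+L^2)$. This lets us pass to the true subspace:
\begin{equation}\label{eq:transfer}
\|P\Delta_t\|_{Z_t}\le\|\hat P_t\Delta_t\|_{Z_t}+\|Z_t\|^{1/2}\eps_t\|\Delta_t\|
\le2\beta_t+2S\phi\sqrt{(\lambda+L^2)\ell_t}.
\end{equation}
Now apply \eqref{eq:potential} to $a_t=V^\top X_t\in\mathbb R^m$. The good rounds cost at most
\[
\Big(2\beta_T+2S\phi\sqrt{(\lambda+L^2)\ell_T}\Big)\sqrt{\gamma mT\ell_T}+6LS\phi\sqrt{T\ell_T}
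=\Ot\big(m(1+\phi)\sqrt T\big).
\]
This proves (a).

\emph{The capped rule.} In a good round, the value of \eqref{eq:cap} at $(\hat P_t,X_t^*,\theta_*)$ is $X_t^{*\top}\theta_*$. At the chosen triple, both entries of the minimum are therefore at least $X_t^{*\top}\theta_*$. The first entry gives \eqref{eq:optimism}, and hence the bound in (a). The second gives
\[
(X_t^*-X_t)^\top\theta_*\le X_t^\top\Delta_t\le2\Omega_t\|X_t\|_{Z_t^{-1}}.
\]
The same inequality holds in early rounds, where the rule is OFUL. By \eqref{eq:potential} with $a_t=X_t$, we get $R_T\le2b_T+2\Omega_T\sqrt{\gamma dT\ell_T}=\Ot(d\sqrt T)$. This proves (b).

\emph{Comparison with $\Upsilon$.} Since $m\mu\le\E\|\hat x\|^2\le L^2$,
\[
(m\phi)^2=4\,(m\mu)\sqrt m\,\Upsilon\log\frac{2d}\delta\le4L^2\sqrt m\,\Upsilon\log\frac{2d}\delta.
\]
Finally, $2m^{1/4}\sqrt\Upsilon\le\sqrt m+\Upsilon$.
\end{proof}

\paragraph{Without the norm constraint.} Suppose $\|\theta\|\le S$ is removed from $\cC_t$. Both $\tilde\theta_t$ and $\theta_*$ still lie in $\cC_{d,t}$, so $\|\tilde\theta_t\|\le S+2\Omega_T/\sqrt\lambda=\Ot(\sqrt d)$ for $t\le T$. Use this bound for the explicit factors $S$ in \eqref{eq:instant} and \eqref{eq:transfer}. The same proof gives (a) with $\sqrt{md}\,\phi$ in place of $m\phi$. The fixed-instance form of the original theorem thus holds for the pseudocode exactly as printed.

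\section{Counterexamples, Proof of Proposition \ref{prop:counter}}\label{app:counter}

\begin{proof}[Proof of (a)]
Let $d=m$, and let $u$ be uniform on $Q=\{\pm m^{-1/2}\}^m$. Let $(x,\psi)$ equal $(u,0)$ or $(0,u)$ with equal probability, and let the noise be standard Gaussian. As $K\to\infty$, both $\Upsilon$ and $t_w$ tend to $0$.

After rescaling, Theorem 24.1 of \citet{lattimore} gives the following. For any policy that plays in $Q$, there is $\theta_*\in\{\pm\sqrt{m/T}\}^m$ for which the regret $\bar R_T$ against the best point of $Q$ has mean at least $c_0m\sqrt T$, where $c_0=e^{-2}/8$. This applies here, since the decision sets act as independent randomization of the policy. We have $\|\theta_*\|\le1$ and $\bar R_T\le2m\sqrt T$. Hence $\bar R_T\ge c_0m\sqrt T/2$ with probability at least $c_0/4$. With probability tending to $1$ as $K\to\infty$, each of $D_1,\dots,D_T$ contains all of $Q$, and then $R_T=\bar R_T$.
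\end{proof}

\begin{proof}[Proof of (b)]
Let $d=2$, $m=1$, $K=3$, $R=0$ and $\theta_*=e_1$. For a large integer $k$, put $T=k^6$, $r=k^{-2}$ and $a=r/4$. With probability $1/k$, let $x=\pm e_1$ with a uniform sign and $\psi=0$. Otherwise, let $x=0$ and let $\psi$ be uniform on $\{\pm e_1,\pm e_2,\pm ae_1,\pm ae_2\}$. Then $\lambda_\pm=1/k$, $\sigma^2=(1-1/k)(1+a^2)/4$ and $\alpha=k$. It follows that $\Gamma=\Theta(k)$, $\phi=\Theta(k^{3/2})$ and $t_w=\Theta(k^3)$. In particular, $\phi/\sqrt t\ge r$ for all $t\le T$.

Work on the event of Appendix~\ref{app:regret}, and consider a good round with $D_t=\{ae_1,e_2,-e_2\}$. The set $\cC_{p,t}$ contains the projections onto all lines whose angle $\vartheta$ to $e_1$ lies in some closed interval of length $2r$. The set $\{\vartheta:|\sin2\vartheta|<\sin2r\}$ consists of disjoint open intervals of that length. So some $P'\in\cC_{p,t}$ satisfies
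\[
|e_2^\top P'\theta_*|=\tfrac12|\sin2\vartheta|\ge\tfrac12\sin2r>3a.
\]
Thus one of $\pm e_2$ has optimistic value above $3a$. On the other hand, $\Omega_t=1$, so every $\theta\in\cC_{d,t}$ has norm at most $3$. The optimistic value of $ae_1$ is therefore at most $3a$, with or without the norm constraint. PSLB plays $\pm e_2$ and incurs regret $a$.

This decision set occurs independently in each round, with probability bounded below by an absolute constant. Only $\Ot(k^3)=o(T)$ rounds are not good. Hence $R_T\ge crT=cT^{2/3}$ with probability at least $1-2\delta-o(1)$.
\end{proof}

\end{document}
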